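# AoI-based Scheduling of Heterogeneous, Weakly Correlated Sources with a Vanishing Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the scheduling of $M$ correlated sources for remote inference, where the error of each target depends on the Age of Information (AoI) of every source. Shisher, Tripathi, Chiang, and Brinton bounded the per-source optimality gap of their Maximum Gain First policy by two terms. The first measures correlation and in general does not vanish as $M$ grows. The second has order $(2\gamma)^T/\sqrt M$, for horizon $T$ and discount factor $\gamma$. We improve both. For every instance, we reduce the second term to at most $T^2/M$ without increasing the first. Our main result removes the first term for heterogeneous sources. Suppose that the value of each source's fresh sample has an independent random component of bounded density, and that the row and column sums of the correlation parameters lie below a threshold independent of $M$. Then, for fixed $T$ and all but finitely many $\gamma$, a polynomial-time policy has gap $O(2^{-\sqrt{\log_2 M}})$ with high probability, on any interaction graph. On bounded-degree graphs the gap is $O(\log M/M)$. Our threshold is exponentially small in $T$ in general, and inverse polynomial for monotone penalties on bounded-degree graphs. Without heterogeneity, a worst-case gap proportional to the correlation is unavoidable for policies that use polynomially many penalty values.

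## I. Introduction

Sensor networks, camera arrays, and connected vehicles send observations to a receiver that tracks many changing targets. Only some sources can transmit in each slot, so the receiver works with stale samples. Staleness is measured by the *Age of Information* (AoI) [2]. When the sources are correlated, the inference error of each target is a function of the whole AoI vector [3].

Shisher, Tripathi, Chiang, and Brinton [1] replace each such function by a function of one age and apply a Maximum Gain First (MGF) policy. Consider $M$ sources, $N=rM$ channels, horizon $T$, and discount factor $\gamma\in(1/2,1)$, and put $\Gamma=\sum_{t=0}^{T-1}\gamma^t$. With optimal multipliers and tie-breaking, their main result [1, Theorem 2] is

$$
\frac{V_{\rm gain}-V_{\rm opt}}{M}\le \frac{2\Gamma}{M}\sum_{m=1}^M O\Big(\max_{n\ne m}\epsilon_{m,n}^2\Big)+O\bigg(\frac{(2\gamma)^T}{2\gamma-1}\sqrt{\frac{r(1-r)}{M}}\bigg), \tag{1}
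$$

where $\epsilon_{m,n}^2$ measures the effect of source $n$ on target $m$. The first hidden constant depends on $M$, because the proof adds one term for each $n\neq m$. We compare against the sharpest form of the first term that this proof supports, namely $2\Gamma\rho$ with

$$
\rho=\frac1M\sum_{m}\sum_{n\ne m}\epsilon_{m,n}^2 .
$$

If every source has even one neighbor with a fixed positive correlation, this term does not vanish. This leads to the following question:

> ***Can an efficient policy be asymptotically optimal when the correlation per source stays bounded away from zero?***

### A. Outline and Summary of Contributions

- For every instance and every $\gamma\in(0,1]$, we obtain a normalized gap of at most $(\Gamma-1)(c\rho+T/M)$. Here $c=1$ under the Markov condition used in [1], and $c=2$ without it (Theorem 1). This step uses standard rounding tools.

- We design a Maximum Group Gain First policy, which reschedules up to $k$ sources at a time (Algorithm 1). For randomly heterogeneous sources whose interaction is below a threshold, it replaces the first-order correlation term by a term of order $k+1$ (Theorem 2). For a fixed horizon and all but finitely many $\gamma$, this gives asymptotic optimality in polynomial time on any interaction graph (Corollary 1).

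- The main new tool shows that, under these assumptions, *every* local optimum of the Lagrangian is close to the global optimum with high probability (Lemma 2). In its general form it needs no degree bound, and it allows interactions of any order.

- Without heterogeneity, the term $(\Gamma-1)\rho$ is optimal up to a constant factor for efficient policies in the worst case (Theorem 3). Some assumption beyond weak correlation is therefore necessary.

### B. Related Works

AoI scheduling under a probabilistic correlation model was studied in [4], and constant-factor guarantees for correlated Gaussian sources were given in [5]. Zhang, Sun, and Ji [6] compute optimal single-channel policies for general AoI-vector penalties, at a cost exponential in the number of sources. Sun and Pappas [7] treat overlapping sensor coverage and prove asymptotic optimality of an index policy when the coverage does not overlap.

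The second term of (1) comes from Brown and Smith [8]. Faster rates are known for some weakly coupled problems with additive rewards, e.g., [9]. They do not address the first term. Restless bandits with monotone submodular global rewards were studied in [10].

The closest precedent for our main result is due to Gamarnik, Goldberg, and Weber [11], who showed that random rewards make weakly interacting decision networks tractable. Their networks are static, pairwise, and of bounded degree, with no shared budget. For uniform rewards, their condition bounds the edge strength times the *square* of the degree. Our general condition bounds only the total interaction of a source, and we enforce a channel constraint in every slot. Related decay properties are used for networked Markov decision processes in [12].

Our heterogeneity model is an instance of smoothed analysis [13]. The proofs borrow the isolation argument of [14] and the use of linearly independent near-ties from smoothed local search [15]. The counting in Appendix B is in the spirit of tree-graph bounds [16] and Borůvka's merging procedure.

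## II. System Model

We use the model of [1].

### A. Communication Model

Source $m$ observes $X_{m,t}$ in slot $t$. Exactly $N$ sources transmit in each slot, where $0<N<M$, and delivery takes one slot. Let $\pi_m(t)\in\{0,1\}$ indicate a transmission. The age $\Delta_m(t)$ equals $1$ if $\pi_m(t-1)=1$, and equals $\Delta_m(t-1)+1$ otherwise. The initial ages are given.

### B. Inference Model

The receiver predicts each target $Y_{m,t}$ from the latest samples of all sources, under a loss $L$ with values in $[0,1]$. For stationary signals and a signal-agnostic scheduler, the least expected loss at the age vector $\boldsymbol\delta$ is the $L$-conditional entropy [1], [3]

$$
g_m(\boldsymbol\delta)=H_L\big(Y_{m,t}\mid X_{1,t-\delta_1},\dots,X_{M,t-\delta_M}\big)\in[0,1].
$$

We write $G=\sum_m g_m$. The scheduler can evaluate each $g_m$. Our upper bounds do not use the entropy representation.

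## III. Problem Formulation

Fix $T\ge2$ and $\gamma\in(0,1]$. The ages evolve deterministically, so it suffices to consider deterministic *schedules* $x=(x_{m,t})$, where $x_{m,t}=\pi_m(t-1)$ for $1\le t\le T-1$. We call $x_m\in\{0,1\}^{T-1}$ the *row* of source $m$. Define

$$
V(x)=\sum_{t=0}^{T-1}\gamma^tG(\boldsymbol\Delta(t)),\qquad v_t(x)=\sum_{m=1}^Mx_{m,t}-N .
$$

A schedule is *feasible* if $v(x)=0$, and $V_{\rm opt}$ is the minimum of $V$ over feasible schedules. The *normalized gap* of a feasible schedule is $(V(x)-V_{\rm opt})/M$.

## IV. Correlation and Heterogeneity

### A. Correlation Parameters

For $n\ne m$, let $\epsilon_{m,n}^2$ be the supremum of $|g_m(\boldsymbol\delta)-g_m(\boldsymbol\delta')|$ over age vectors that differ only in coordinate $n$.

We say that the *Markov condition* holds if $Y_{m,t}$ is independent of $X_{n,t-\delta_n}$ given $X_{n,t-1}$ and the other held samples. This is the form in which the proof of [1, Lemma 2] uses its Markov chain. Under this condition, resetting $\delta_n$ to $1$ lowers $g_m$ by exactly the $L$-conditional mutual information

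$$
I_L(Y_{m,t};X_{n,t-1}\mid X_{1,t-\delta_1},\dots,X_{M,t-\delta_M})\ge0 .
$$

Our $\epsilon_{m,n}$ then coincides with the parameter in (1).

Changing one age changes $G$ by at most

$$
B=1+\max_n\sum_{m\ne n}\epsilon_{m,n}^2\le M .
$$

We also need a second-order measure. For $m\neq n$, let $\kappa_{m,n}=\kappa_{n,m}$ be a known upper bound on all the mixed differences

$$
\big|G(\delta_m,\delta_n,\cdot)-G(\delta_m',\delta_n,\cdot)-G(\delta_m,\delta_n',\cdot)+G(\delta_m',\delta_n',\cdot)\big|,
$$

where the remaining ages are held fixed. The pairs with $\kappa_{m,n}>0$ form the *interaction graph*. Define

$$
\kappa=\frac1M+\max_m\sum_{n\ne m}\kappa_{m,n}.
$$

**Lemma 1.** *If all row and column sums of $(\epsilon_{m,n})$ are at most $\epsilon$, then $B\le1+\epsilon^2$ and one can take $\kappa\le 1/M+6\epsilon^2$.*

*Proof.* The bound on $B$ is immediate. A mixed difference of $g_j$ in coordinates $m,n$ is at most $2\epsilon_{j,m}^2$ if $j\ne m$, and at most $2\epsilon_{j,n}^2$ if $j\ne n$. Hence we can take

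$$
\kappa_{m,n}=2\epsilon_{m,n}^2+2\epsilon_{n,m}^2+2\sum_{j\ne m,n}\epsilon_{j,m}\epsilon_{j,n}.
$$

Each of the three terms sums over $n$ to at most $2\epsilon^2$. ∎

### B. Heterogeneous Sources

**Assumption 1.** The penalties have the form

$$
g_m(\boldsymbol\delta)=g_m^0(\boldsymbol\delta)+\theta_m\mathbf 1(\delta_m>1)\in[0,1].
$$

The functions $g_m^0$ are arbitrary and deterministic. The variables $\theta_m\in[0,1]$ are independent and have densities bounded by $\phi$.

Thus one number per source is perturbed, once, before scheduling begins. The scheduler sees the resulting penalties, and $V_{\rm opt}$ refers to the same penalties. The perturbation does not change $\epsilon_{m,n}$, $\kappa_{m,n}$, or $B$.

For example, let target $m$ include an independent fair bit with its own additive loss. If source $m$ sees this bit one slot early with a probability that varies from sensor to sensor, the penalty has the above form.

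We also cover a time-varying extension of the model.

**Assumption 1′.** Assumption 1 holds with $\theta_m$ replaced in slot $t$ by $\theta_{m,t}$, where these variables are independent over both $m$ and $t$.

## V. Design of Scheduling Policy

### A. Function Approximation by Clusters

Let $\mathcal P$ be a partition of the sources into clusters of size at most $k$, and let $C(m)$ be the cluster of $m$. Put

$$
\rho(\mathcal P)=\frac1M\sum_m\sum_{n\notin C(m)}\epsilon_{m,n}^2\le\rho .
$$

We approximate $g_m$ by setting all ages outside $C(m)$ to $1$. For singleton clusters, this is the approximation of [1]. We then round a linear program by the Shapley–Folkman argument [17].

**Theorem 1.** *For every instance, a linear program with $O(MT(2T)^k)$ variables and constraints yields a feasible schedule $x$ with*

$$
\frac{V(x)-V_{\rm opt}}M\le(\Gamma-1)\Big(c\,\rho(\mathcal P)+\frac{k(T-1)}M\Big), \tag{2}
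$$

*where $c=1$ under the Markov condition and $c=2$ in general.*

*Proof.* See Appendix A. ∎

With $k=1$, Theorem 1 removes the exponential factor from (1) and improves the rate from $M^{-1/2}$ to $M^{-1}$. Larger clusters help when little correlation crosses their boundaries. On expanders and dense graphs, however, every partition into small clusters cuts a constant fraction of the correlation. The next policy does not need a good partition.

### B. Scheduling Policy

Choose an integer $1\le k\le M$ and a *search graph* $\mathcal G$ on the sources, with degrees at most $d$, where $d\geq 1$. Let $\nu$ be the largest $\kappa_{m,n}$ over pairs that are not edges of $\mathcal G$, with $\nu=0$ if there are none. A *group* is a set of at most $k$ sources that is connected in $\mathcal G$. Set

$$
\omega=\frac{\gamma^T}{2MT},\qquad \eta=\frac{\omega}{MT},\qquad s=\frac{\eta}{2M^2T}.
$$

Draw independent tie-breakers $\zeta_{m,t}$ uniformly from $[0,\omega]$. For $\lambda\in\mathbb R^{T-1}$, define the Lagrangian

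$$
\mathcal L_\lambda(x)=V(x)+\sum_{m,t}\zeta_{m,t}x_{m,t}+\langle\lambda,v(x)\rangle .
$$

**Definition 1 (Group Gain).** The *gain* of a group $A$ at a schedule $y$ is the largest decrease in $\mathcal L_\lambda$ obtainable by changing only the rows in $A$. A schedule is *stable at $\lambda$* if no group has gain greater than $\eta$.

The gain is computed by backward induction on the joint ages of the group. It uses the true penalty $G$, so it includes the effect of an update on all targets.

> **Algorithm 1: Maximum Group Gain First**
>
> 1. Set $\lambda^0=0$. Let $y$ be the schedule of Theorem 1 for singleton clusters.
> 2. For $i=0,1,\dots,\lceil 2M\Gamma/s\rceil$:
>    - While some group has gain greater than $\eta/2$ at $\lambda^i$, reoptimize the rows of a group with maximum gain.
>    - Set $y^i=y$ and $\lambda^{i+1}=\lambda^i+s\,v(y^i)$.
> 3. Make each $y^i$ feasible by flipping $|v_t(y^i)|$ entries in each slot $t$.
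> 4. Among these schedules and the initial one, return a schedule $x^{\rm out}$ of least cost.

### C. Performance Analysis

For distinct rows $z,z'$, let $\tau(z,z')$ be the first slot in which they differ. Summing over ordered pairs, define

$$
K(\gamma,T)=\sum_{z\ne z'}\frac{\gamma^{\tau(z,z')}}{\big|\sum_t\gamma^t(z_t-z'_t)\big|}.
$$

Each summand is $1/|p(\gamma)|$ for an integer polynomial $p$ of degree less than $T$ with leading coefficient $\pm1$. Hence $K$ is finite for all but finitely many $\gamma$. If $\gamma\in(0,1)$ is rational with denominator $b$, then $p(\gamma)\neq0$, and so $K\le(4b)^T$.

We define a constant $\Lambda$ in three cases.

- **Case (i).** Assumption 1 holds and $K(\gamma,T)<\infty$. Set $\Lambda=160K(\gamma,T)$.
- **Case (ii).** Assumption 1 holds, $\gamma<1$, $\nu=0$, and each $g_m^0$ is nondecreasing in every age. Set $\Lambda=11dT^2/(1-\gamma)$.
- **Case (iii).** Assumption 1′ holds. Set $\Lambda=320T$.

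In each case, put

$$
q=\Lambda\phi\Gamma\kappa,\qquad \chi=q^{k+1}+2q^2\,\frac{\nu}{\kappa}.
$$

The number $q$ compares the interaction $\kappa$ with the spread $1/\phi$ of the sources. In Cases (i) and (iii), it involves no degree.

Let $x^\lambda$ be the lexicographically first minimizer of $\mathcal L_\lambda$. Let $W_\lambda$ be the largest number of rows in which a schedule that is stable at $\lambda$ differs from $x^\lambda$.

**Lemma 2.** *In each of the three cases, if $q\le1/2$, then every fixed $\lambda$ satisfies*

$$
\mathbb E\big[e^{W_\lambda}\big]\le e^{1+M\chi}.
$$

*Proof.* See Appendices B and C. ∎

The reason is that a stable schedule can differ from the optimum only if every group of differing sources is nearly tied. We select independent near-ties by a random merging process. This bounds their probability by sums over trees, which are controlled by the row sums of $(\kappa_{m,n})$.

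**Theorem 2.** *After its initial linear program, Algorithm 1 uses $(8dT)^k\,\mathrm{poly}(M,T,\gamma^{-T})$ arithmetic operations and penalty evaluations. Its output is always feasible and satisfies (2) for singleton clusters. In each of Cases (i)–(iii), if $q\le1/2$, then with probability at least $1-1/M$ over $\theta$ and $\zeta$,*

$$
\frac{V(x^{\rm out})-V_{\rm opt}}{M}\le 10B\Gamma T\bigg(q^{k+1}+2q^2\frac{\nu}{\kappa}+O\Big(\frac{T\ln(MT\gamma^{-T})}{M}\Big)\bigg), \tag{3}
$$

*where the hidden constant is absolute.*

*Proof.* See Appendix D. ∎

Unlike (1), this bound does not assume that optimal multipliers are given.

**Corollary 1.** *Fix $T,\gamma,\phi$ with $K(\gamma,T)<\infty$, and let Assumption 1 hold. There is an $\epsilon_0>0$, independent of $M$, with the following property. Suppose that the row and column sums of $(\epsilon_{m,n})$ are at most $\epsilon\le\epsilon_0$, and that the bounds $\kappa_{m,n}$ are at most those of Lemma 1. Then, for large $M$, Algorithm 1 achieves each of the following normalized gaps in polynomial time, with probability at least $1-1/M$:*

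*(a) $O(\epsilon^{2k+2}+\ln M/M)$ for any fixed $k$, on any interaction graph;*

*(b) $O\big(2^{-\sqrt{\log_2M}}\big)$ on any interaction graph;*

*(c) $O(\ln M/M)$ on interaction graphs of bounded degree.*

*Proof.* Use Case (i) with $\epsilon_0^2=1/(24\Lambda\phi\Gamma)$ and $M\ge4\Lambda\phi\Gamma$. Lemma 1 gives $q\le1/2$, $q=O(\epsilon^2+1/M)$, and $B=O(1)$.

For (a), let $\mathcal G$ be complete.

For (b), take $k=\lceil\sqrt{\log_2M}\rceil$, and let $\mathcal G$ consist of the pairs with $\kappa_{m,n}>2^{-k}\kappa$. Then we can take $d=2^k$, and $\nu/\kappa\le2^{-k}$. Also, $(8dT)^k=M^{1+o(1)}$.

For (c), let $\mathcal G$ be the interaction graph and take $k=\lceil\log_2M\rceil$. ∎

**Remark 1.** Parts (b) and (c) use only $q\le1/2$ and $B=O(1)$. In particular, (b) also covers dense systems in which every $\kappa_{m,n}$ is a small multiple of $1/M$. In Cases (ii) and (iii), the admissible interaction is inverse polynomial in $T$.

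## VI. Limits of Scheduling without Heterogeneity

**Theorem 3.** *Fix $T\ge2$, $\gamma\in(0,1]$, and $\sigma\in(0,1/2]$. The following hold for stationary finite-alphabet systems that have nondecreasing penalties and satisfy the Markov condition.*

*(a) For even $M$ and $N=M/2$, there is a family of systems with $\epsilon_{m,n}^2\le2\sigma/M$ and $\kappa_{m,n}=4\sigma/M$ with the following property. Every randomized algorithm that accesses the system through at most $Q$ penalty evaluations has, on some member of the family, normalized gap at least $\sigma(\Gamma-1)/8$ with probability at least $1-(Q+T)e^{-M/16}$.*

*(b) There is an absolute constant $c_0>0$ such that guaranteeing a normalized gap of at most $c_0\sigma(\Gamma-1)$ is NP-hard. This holds even for explicitly given penalties with $\rho=\sigma$, $\kappa=2\sigma+1/M$, and an interaction graph of degree three.*

*Proof.* See Appendix E. ∎

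Since $\sigma$ can be arbitrarily small, weak interaction alone does not give a vanishing gap. In (a), $\rho\le2\sigma$, so the correlation term of Theorem 1 for singleton clusters is tight within a factor of $16$. Part (a) also applies to MGF. It shows that the first hidden constant in (1) must grow linearly with $M$.

## VII. Conclusion and Future Work

For randomly heterogeneous sources with weak interaction, a fixed horizon, and a nonexceptional discount factor, the correlation term in (1) can be removed in polynomial time on any interaction graph. For worst-case sources it cannot be removed, although the finite-size term can always be reduced to $T^2/M$.

We have not optimized the constants or the degree of the running time. We do not know whether the exponential dependence on $T$ in Case (i) is necessary. Unreliable channels and unknown penalties are further directions.

## Appendix A: Proof of Theorem 1

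Let $f_m$ be $g_m$ with all ages outside $C(m)$ set to $1$. Resetting these ages one at a time gives

$$
|g_m-f_m|\le\sum_{n\notin C(m)}\epsilon_{m,n}^2 .
$$

Under the Markov condition, also $g_m\ge f_m$. Let $V_f$ be the objective with $f_m$ in place of $g_m$ in slots $t\ge1$, and let $V_{f,\rm opt}$ be its feasible minimum. Every feasible $x$ satisfies

$$
V(x)-V_{\rm opt}\le V_f(x)-V_{f,\rm opt}+c(\Gamma-1)M\rho(\mathcal P). \tag{4}
$$

A source has at most $T$ reachable ages in each slot. The schedules of a cluster are therefore the paths in a layered graph with at most $T(2T)^k$ arcs. Minimize $V_f$ over one unit flow per cluster, subject to the $T-1$ channel equations. The optimal value is at most $V_{f,\rm opt}$.

At an optimal vertex, at most $T-1$ clusters have a flow that is not a single path. Indeed, each such cluster has a nonzero direction along which its flow can move both ways. Given $T$ such directions, some nontrivial combination preserves all $T-1$ channel equations, which is impossible at a vertex.

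Keep the paths of the other clusters. In each slot, the remaining demand is an integer between zero and the number of sources in fractional clusters. Meet it arbitrarily with those sources. This affects at most $k(T-1)$ functions $f_m$, so it increases $V_f$ by at most $k(T-1)(\Gamma-1)$. Combining this with (4) proves (2). ∎

## Appendix B: Proof of Lemma 2 in Cases (i) and (iii)

We use two counting facts.

**(T)** Suppose that symmetric nonnegative edge weights have row sums at most $w$, and weight each tree by the product of its edge weights. Then the $j$-vertex trees containing a given root have total weight at most $(4w)^{j-1}$. Indeed, there are at most $4^{j-1}$ plane rooted trees, and the images of each can be summed leaf by leaf. In particular, at most $(4d)^{j-1}$ connected $j$-sets of $\mathcal G$ contain a given source.

**(P)** Given finitely many objects with nonnegative weights, the sum over all subcollections of the product of their weights is at most the exponential of the total weight.

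Condition on $\zeta$, and write $\mathcal L=\mathcal L_\lambda$ and $x=x^\lambda$.

**Step 1: Near-ties.** Let $y$ be stable, and let $D=\{n:y_n\ne x_n\}$. For $n\in D$, put $\tau_n=\tau(x_n,y_n)$. Add a *ground* vertex $0$, with $\tau_0=0$ and $\kappa_{n,0}=M^{-2}$. For $A\subseteq D$, define

$$
w_{m,n}=\Gamma\kappa_{m,n}\gamma^{\max(\tau_m,\tau_n)},\qquad
w(A)=\sum_{m\in A}\ \sum_{n\in(D\cup\{0\})\setminus A}w_{m,n}.
$$

Let $x[A]$ agree with $y$ on $A$ and with $x$ elsewhere. In each slot, the expression

$$
\mathcal L(x[A])-\mathcal L(x)-\mathcal L(y)+\mathcal L(x[D\setminus A])
$$

telescopes into mixed differences of $G$, one for each $m\in A$ and $n\in D\setminus A$. The difference for $(m,n)$ vanishes before slot $\max(\tau_m,\tau_n)$, so its discounted sum is at most $w_{m,n}$.

If $A$ is a group, stability gives $\mathcal L(y)-\mathcal L(x[D\setminus A])\le\eta$. Moreover, $\eta\le w_{m,0}$ for every $m\in A$. Hence

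$$
\mathcal L(x[A])-\mathcal L(x)\le w(A)\quad\text{for every group }A\subseteq D. \tag{5}
$$

**Step 2: Labels.** Give each $n\in D$ a label. The label determines $\tau_n$, a variable $\xi_n$, and two sets of rows $P_n\ni x_n$ and $P_n'\ni y_n$.

- In Case (i), the label is $(x_n,y_n)$. Put $\xi_n=\theta_n$, $P_n=\{x_n\}$, and $P'_n=\{y_n\}$.
- In Case (iii), the label is $(\tau_n,x_{n,\tau_n})$. Put $\xi_n=\theta_{n,\tau_n}$. Let $P_n$ contain the rows with entry $x_{n,\tau_n}$ in slot $\tau_n$, and let $P_n'$ be its complement.

The coefficient of $\xi_n$ in $\mathcal L(z)$ is constant on $z_n\in P_n$ and on $z_n\in P'_n$. Let $c_n\ne0$ be the second constant minus the first. The sum of $\gamma^{\tau_n}/|c_n|$ over all possible labels is $K(\gamma,T)$ in Case (i) and $2(T-1)$ in Case (iii). In both cases,

$$
\sum_{\text{labels of }n}\frac{\gamma^{\tau_n}}{|c_n|}\le\frac{\Lambda}{160}. \tag{6}
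$$

Now fix a set $D$ and its labels. Let $E$ be the event that some stable schedule produces them. Condition on all perturbations other than $\xi=(\xi_n)_{n\in D}$.

Let $\hat x$ be the lexicographically first minimizer of $\mathcal L(z)$ subject to $z_n\in P_n$ for all $n\in D$. It does not depend on $\xi$, and it equals $x$ on $E$. Define

$$
\psi_A=\min\big\{\mathcal L(z)-\mathcal L(\hat x): z_n\in P_n'\text{ for }n\in A,\ z_n=\hat x_n\text{ for }n\notin A\big\}.
$$

Then $\psi_A=b_A+\sum_{n\in A}c_n\xi_n$, where $b_A$ does not depend on $\xi$. By (5) and the optimality of $x$, the event $E$ implies

$$
0\le b_A+\sum_{n\in A}c_n\xi_n\le w(A)\quad\text{for every group }A\subseteq D. \tag{7}
$$

**Step 3: Random merging.** We select $|D|$ of the constraints (7) by an auxiliary random process that does not depend on $\xi$.

Initially, each $n\in D$ forms an *open block* with *leader* $n$. While open blocks remain, select a smallest one, $A$, breaking ties by least element. *Record* $A$. Draw an arc $(m,n)$, with $m\in A$ and $n\in(D\cup\{0\})\setminus A$, with probability $w_{m,n}/w(A)$. Then proceed as follows.

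- Suppose that $mn$ is an edge of $\mathcal G$ and that $n$ lies in an open block $A'$. If $|A|+|A'|\le k$, merge the two into one open block with the leader of $A'$. Otherwise, record $A'$ as well and close both blocks. We call the latter step an *overflow*.
- In every other situation, close $A$.

Every recorded block is a group. Each vertex of $D$ leads exactly one recorded block. The other members of a recorded block lead blocks that were recorded earlier.

For any fixed run, we can therefore integrate the variables $\xi_n$ in reverse order of recording. By (7), a block $A$ with leader $n$ contributes a factor of at most $\phi w(A)/|c_n|$. This gives a bound on $\Pr(E)$ for each run. Averaging these bounds over runs cancels $w(A)$ for every selected block:

$$
\Pr(E)\le\sum_{\text{runs}}\ \prod_{n\in D}\frac{\phi}{|c_n|}\prod_{\text{arcs }(m,n)}w_{m,n}\prod_{\text{overflows}}w(A'). \tag{8}
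$$

**Step 4: The shape of a run.** Let $\mathcal F$ be the undirected multigraph of drawn arcs on $D\cup\{0\}$. Two parallel edges count as a cycle.

At every stage, each component contains exactly one of the following: the ground, an open block, an overflow, or a cycle. This holds initially. A step uses up the open block of one component. It then either joins that component to another one, possibly turning the other's open block into an overflow, or creates a cycle.

Every cycle contains a pair of sources that is not an edge of $\mathcal G$. To see this, suppose that the cycle is created when $A$ is selected. It contains an earlier arc with exactly one end in $A$. Earlier arcs with tail in $A$ lie inside $A$, since $A$ is still open. The arc in question therefore has its head in $A$, and this head was open when the arc was drawn. Had the arc been an edge of $\mathcal G$, its ends would have been merged or both closed, a contradiction.

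The final components are thus of three kinds:

1. the tree containing the ground;
2. overflow trees, each with more than $k$ vertices;
3. unicyclic components whose cycle has an edge with $\kappa_{m,n}\le\nu$.

In the first and third kinds, match each source to a distinct incident edge. In an overflow tree $C$, do the same for all vertices except one vertex $n$ with least $\tau_n$. Match this vertex to the overflow factor, which satisfies $w(A')\le|C|\Gamma\kappa\gamma^{\tau_n}$.

An edge $mn$ matched to $n$ satisfies $w_{m,n}\le\Gamma\kappa_{m,n}\gamma^{\tau_n}$. Hence each term of (8) is at most

$$
\mathrm{wt}(\mathcal F)\prod_{n\in D}\frac{\phi\Gamma\gamma^{\tau_n}}{|c_n|},\qquad
\mathrm{wt}(\mathcal F)=\prod_{mn\in\mathcal F}\kappa_{m,n}\prod_{\text{overflow trees }C}|C|\kappa . \tag{9}
$$

**Step 5: At most $14^{|D|}$ runs give the same $\mathcal F$.** Give an arc *level* $i$ if its selected block has size in $[2^i,2^{i+1})$. A selected block is either closed or merged with a block at least as large. The blocks selected at level $i$ are therefore disjoint, and there are at most $2^{-i}|D|$ of them.

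The levels thus sum to at most $|D|\sum_i i2^{-i}=2|D|$. Since $\mathcal F$ has at most $|D|$ edges, the number of ways to assign directions and levels is at most

$$
2^{|D|}\binom{3|D|}{|D|}\le(27/2)^{|D|}\le14^{|D|}.
$$

These data determine the run. At each step, the past determines the selected block $A$ and its level. The drawn arc is the unique arc of that level with tail in $A$.

**Step 6: Summation.** Put $u=14e\phi\Gamma\Lambda/160$. Since $56e<160$, we have $4u\kappa\le q$. Sum (8) over the labels and over $D$, including $D=\emptyset$. By (6), (9), and Step 5,

$$
\mathbb E[e^{W_\lambda}]\le\sum_D\sum_{\mathcal F}u^{|D|}\,\mathrm{wt}(\mathcal F).
$$

Removing the ground splits $\mathcal F$ into disjoint pieces, and the summand factors over them. By (T), the total weight of the possible $j$-vertex pieces is bounded as follows.

- Trees attached to the ground contribute at most $Mu^j(4\kappa)^{j-1}M^{-2}\le q^j/4$, since $M\kappa\ge1$.
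- Overflow trees have $j>k$ and contribute at most $Mu^j(4\kappa)^{j-1}\kappa\le Mq^j/4$. Here the factor $|C|$ counts the choices of a root.
- Unicyclic pieces have $j\ge2$ and contribute at most $Mu^j(4\kappa)^{j-1}j\nu\le Mjq^j\nu/(4\kappa)$. Here we delete a cycle edge of weight at most $\nu$, root the tree at one of its ends, and choose the other end.

For $q\le1/2$, we have $\sum_{j\ge2}jq^j\le6q^2$. The total weight of all pieces is therefore at most

$$
\frac14+\frac{M}{2}q^{k+1}+\frac{3M}{2}q^2\frac\nu\kappa\le1+M\chi .
$$

Fact (P) completes the proof. ∎

## Appendix C: Proof of Lemma 2 in Case (ii)

**Step 1: A single-source problem.** Let $h_n(\delta)$ be the value of $G$ when source $n$ has age $\delta$ and all other sources have age $1$. This function is nondecreasing, and its only randomness is $\theta_n$. Consider minimizing

$$
\ell_n(z_n)=\sum_{t=1}^{T-1}\big(\gamma^th_n(\Delta_n(t))+\lambda_tz_{n,t}\big).
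$$

Its value functions are $J_{T-1}(\delta)=\gamma^{T-1}h_n(\delta)$ and

$$
J_t(\delta)=\gamma^th_n(\delta)+\min\{\lambda_{t+1}+J_{t+1}(1),\,J_{t+1}(\delta+1)\}.
$$

By induction, each $J_t$ is nondecreasing. Put $\alpha_t(\delta)=J_t(\delta+1)-J_t(1)-\lambda_t$. It is optimal to set $z_{n,t}=1$ exactly when $\alpha_t(\Delta_n(t-1))\ge0$, and this is a threshold rule in the age.

The function $\alpha_t(\delta)$ is continuous and piecewise linear in $\theta_n$. To find its slope away from breakpoints, follow the threshold rule from the ages $1$ and $\delta+1$ in slot $t$. Whenever exactly one trajectory updates, it is the older one, which then becomes the younger. If both update, they coincide afterwards. The unmatched updates therefore alternate, and the slope is

$$
\gamma^t-\gamma^{t_1}+\gamma^{t_2}-\cdots\ge(1-\gamma)\gamma^t,\qquad t<t_1<t_2<\cdots. \tag{10}
$$

**Step 2: Contested sources.** Call $n$ *contested* if $|\alpha_t(\delta)|\le\Gamma\kappa\gamma^t$ for some $t$ and some age $\delta$ reachable in slot $t-1$. There are at most $T^2/2$ such pairs $(t,\delta)$. By (10), the sources are contested independently, each with probability at most

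$$
p=\frac{T^2\phi\Gamma\kappa}{1-\gamma}.
$$

Let $n$ be uncontested, and let $z_n$ minimize $\ell_n$. Suppose that a schedule $y$ has a row $y_n$ that first differs from $z_n$ in slot $\tau$. Then $\ell_n(y_n)-\ell_n(z_n)>\Gamma\kappa\gamma^\tau$.

Restoring the true ages of the other sources changes this difference by at most $\Gamma(\kappa-1/M)\gamma^\tau$. The tie-breakers change it by at most $T\omega$. Replacing $y_n$ by $z_n$ therefore lowers $\mathcal L_\lambda$ by more than $\gamma^T/M-T\omega\ge\eta$. Hence all stable schedules, including $x^\lambda$, agree on the uncontested sources.

**Step 3: Contested components.** Condition on $\theta$ and fix the uncontested rows. Since $\nu=0$, the Lagrangian is a constant plus a sum of functions $\mathcal L_C$, one for each connected component $C$ of the contested set in $\mathcal G$.

Call $C$ *bad* if $|C|>k$, or if two different assignments to $C$ have values within $\eta$ of $\min\mathcal L_C$. A stable schedule agrees with $x^\lambda$ on every component that is not bad.

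Suppose that $|C|\le k$ and $C$ is bad. Then, for some entry $(n,t)$, the minima of $\mathcal L_C$ under $z_{n,t}=1$ and under $z_{n,t}=0$ differ by at most $\eta$. Their difference is $\zeta_{n,t}$ plus a quantity independent of $\zeta_{n,t}$. So $C$ is bad with conditional probability at most $2|C|T\eta/\omega=2|C|/M$. These events are conditionally independent across components.

Give each connected set $C$ the weight $(ep)^{|C|}$ if $|C|>k$, and the weight $(ep)^{|C|}\,2|C|/M$ otherwise. Sum over the possible collections of bad components. By (T), (P), and $4edp\le q$,

$$
\ln\mathbb E[e^{W_\lambda}]\le\frac M4\sum_{j>k}q^j+\frac12\sum_{j\ge1}q^j\le Mq^{k+1}+1 .\qquad∎
$$

## Appendix D: Proof of Theorem 2

Feasibility and (2) follow from Steps 3 and 4 of the algorithm.

**Bounded multipliers.** The tie-breakers add between $0$ and $1/2$ to any schedule. Changing one row changes $V$, with or without the tie-breakers, by at most $B(\Gamma-1)+T\omega\le B\Gamma$.

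If $\lambda_t^i>B\Gamma+\eta/2$, then $y^i_{m,t}=0$ for all $m$, so $\lambda_t$ decreases in the next update. If $\lambda_t^i<-B\Gamma-\eta/2$, it increases for the symmetric reason. Each update has size at most $sM\le\eta/2$. Therefore,

$$
\|\lambda^i\|_\infty\le B\Gamma+\eta\le2B\Gamma\quad\text{for all }i. \tag{11}
$$

**Running time.** By (11), the range of $\mathcal L_{\lambda^i}$ is polynomially bounded. Each reoptimization lowers it by more than $\eta/2$. By (T), there are at most $M(4d)^k$ groups, and each gain is computed on at most $T(2T)^k$ transitions. Since $1/\eta$ and $1/s$ are polynomial in $M$, $T$, and $\gamma^{-T}$, the stated bound follows.

**Uniform proximity.** All multipliers lie in the deterministic set

$$
s\mathbb Z^{T-1}\cap[-2B\Gamma,2B\Gamma]^{T-1},
$$

which has at most $(5MT/s)^T$ points. Put

$$
R=1+M\chi+\ln M+T\ln(5MT/s).
$$

By Lemma 2, Markov's inequality, and a union bound, $W_\lambda\le R$ holds at all these points with probability at least $1-1/M$. We work on this event.

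**An almost feasible iterate.** One multiplier update changes each group gain by at most $sM\cdot MT=\eta/2$. Thus $y^i$ is stable at $\lambda^{i+1}$. It therefore differs from $x^i:=x^{\lambda^{i+1}}$ in at most $R$ rows.

Let $\Phi(\lambda)=\min_x\mathcal L_\lambda(x)$. Then

$$
\begin{aligned}
\Phi(\lambda^{i+1})-\Phi(\lambda^i)&\ge\mathcal L_{\lambda^{i+1}}(x^i)-\mathcal L_{\lambda^i}(x^i)\\
&=s\langle v(y^i),v(x^i)\rangle\\
&\ge s\|v(y^i)\|_2\big(\|v(y^i)\|_2-R\sqrt T\big).
\end{aligned}
$$

We have $\Phi(0)\ge0$ and $\Phi(\lambda)\le V_{\rm opt}+1/2\le2M\Gamma$ for every $\lambda$. There are more than $2M\Gamma/s$ iterations, so $\Phi$ cannot increase by at least $s$ in all of them. Hence some $i$ has $\|v(y^i)\|_2\le(R+1)\sqrt T$. For this $i$,

$$
\|v(y^i)\|_1\le(R+1)T,\qquad\|v(x^i)\|_1\le(2R+1)T .
$$

**Cost.** By (11) and the optimality of $x^i$,

$$
V(x^i)\le V_{\rm opt}+\tfrac12+2B\Gamma(2R+1)T .
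$$

Passing from $x^i$ to $y^i$ costs at most $B\Gamma R$. Making $y^i$ feasible costs at most $B\Gamma(R+1)T$. Consequently,

$$
V(x^{\rm out})-V_{\rm opt}\le B\Gamma T(6R+4)\le10B\Gamma TR .
$$

Since $1/s=4M^4T^3\gamma^{-T}$, this proves (3). ∎

## Appendix E: Proof of Theorem 3

**Realizing the penalties.** Let each $\Psi_m$ be a nondecreasing function from sets of sources to $[0,1]$, with $\Psi_m(\emptyset)=0$. We first realize

$$
g_m(\boldsymbol\delta)=\tfrac12-\sigma\Psi_m(\{n:\delta_n=1\}) \tag{12}
$$

under the 0–1 loss, using the secret-sharing construction of [18].

Independently for each $(m,t)$, draw a fair bit $Y_{m,t}$ and a uniform $U\in(0,1]$. Let $\mathcal A_{m,t}=\{F:2\sigma\Psi_m(F)\ge U\}$. This family is closed under taking supersets and does not contain $\emptyset$. For each $F\in\mathcal A_{m,t}$, independently give the members of $F$ uniformly random bits whose sum modulo two is $Y_{m,t}$.

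Let $X_{n,t-1}$ consist of $Y_{n,t-1}$, the families $(\mathcal A_{m,t})_m$, and all shares of source $n$ for slot $t$. The alphabets are finite and the process is stationary.

If the set of fresh sources belongs to $\mathcal A_{m,t}$, the receiver learns $Y_{m,t}$. Otherwise, it misses a share of every splitting and learns nothing about $Y_{m,t}$. This gives (12). Older samples and the bits $Y_{n,t-1}$ are jointly independent of everything drawn for slot $t$, so the Markov condition holds.

**Part (a).** We use a hidden partition, as in [19]. For a set $S$ of $M/2$ sources, let every $\Psi_m$ equal

$$
\Psi(F)=\frac{|F|}M+2\Big(u_S(F)-\frac14\Big)_+^2,\qquad u_S(F)=\frac{|F\cap S|-|F\setminus S|}{M}.
$$

We have $|u_S|\le1/2$. On this interval, the derivative of $2(u-1/4)_+^2$ lies in $[0,1]$ and is $4$-Lipschitz. Thus the increments of $\Psi$ lie in $[0,2/M]$, and its mixed differences are at most $4/M^2$ in absolute value. Also, $\Psi$ equals $0$ on the empty set and $1$ on the full set. This proves the stated bounds on $\epsilon_{m,n}$ and $\kappa_{m,n}$.

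Choose $S$ uniformly at random. Hoeffding's inequality [20] states that a sum of $j$ draws without replacement from a $\{0,1\}$-valued population exceeds its mean by $a$ with probability at most $e^{-2a^2/j}$. For any fixed $F$, it gives

$$
\Pr\big(u_S(F)>\tfrac14\big)=\Pr\Big(|F\cap S|-\frac{|F|}2>\frac M8\Big)\le e^{-M/16}.
$$

Fix the random bits of the algorithm, and answer its queries as though $\Psi(F)=|F|/M$. Its at most $Q$ queried sets and its $T-1$ scheduled sets then do not depend on $S$. With probability at least $1-(Q+T)e^{-M/16}$, all of them have $u_S\le1/4$.

In that case the true run is identical, and its schedule has $\Psi=1/2$ in every slot $t\geq1$. Always scheduling $S$ gives $\Psi=5/8$. The normalized gap is therefore at least $\sigma(\Gamma-1)/8$. Averaging over the random bits yields a fixed $S$ with the claimed property.

**Part (b).** There is a constant $c_1>0$ such that approximating minimum vertex cover in cubic graphs within a factor $1+c_1$ is NP-hard [21].

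Given a cubic graph on $M$ vertices, let $\Psi_m(F)$ be the fraction of the three edges at $m$ that meet $F$. Then $G$ equals a constant plus $2\sigma/3$ times the number of edges that do not meet the fresh set. On edges, $\epsilon_{m,n}^2=\sigma/3$ and $\kappa_{m,n}=2\sigma/3$. Both vanish on other pairs.

Let $N$ be the minimum cover size, so that $M/2\le N<M$. If a schedule has normalized gap at most $c_0\sigma(\Gamma-1)$, then in some slot it leaves at most $3c_0M/2\le3c_0N$ edges uncovered. Adding one endpoint of each gives a cover of size at most $(1+3c_0)N$. Trying every value of $N$ and taking $c_0=c_1/3$ proves the claim. ∎
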